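# The bias of safeguarded inertia in the stochastic Tseng algorithm for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic Tseng algorithm of Nguyen and Vinh limits the length of its inertial step by a summable sequence $(\epsilon_n)$. We show that this safeguard turns centered noise of size $\sigma$ into a drift of worst-case order $\min\{\epsilon_n,\sigma^2/\epsilon_n\}$. This gives necessary and sufficient conditions on $(\epsilon_n)$ for almost sure convergence in the monotone and strongly monotone cases. In the latter case, for step sizes of order $n^{-\alpha}$ and $\epsilon_n$ of order $n^{-\gamma}$, the sharp mean-square rate is $n^{-\min\{\alpha,\,2|\gamma-\alpha|\}}$. When $\gamma=\alpha$, the iterates can converge to a point that is not a solution.

**Mathematics Subject Classifications (2010):** 47H05, 62L20, 65K15, 90C15.

## 1 Introduction

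Let $\mathcal H$ be a separable real Hilbert space, let $A:\mathcal H\to2^{\mathcal H}$ be maximal monotone, and let $B:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. We consider the problem
$$\text{find }p\in\mathcal H\text{ such that }\quad 0\in Ap+Bp,\tag{1.1}$$
which covers variational inequalities, composite minimization and convex-concave saddle point problems.

Tseng [12] solved (1.1) by forward-backward-forward splitting, and Vũ [13] gave a stochastic version. Inertia for monotone inclusions goes back to Alvarez and Attouch [1]. Inertial Tseng methods with prescribed nondecreasing coefficients are analyzed in [4] and, with growing mini-batches, in [7]. Summable coefficients are used in the stochastic forward-backward method of [10]. Nguyen and Vinh [9] instead choose the coefficient from the iterates:
$$\alpha_n=\min\{\theta,\ \epsilon_n/\|x_n-x_{n-1}\|\}.\tag{1.2}$$
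Assuming $\sum\epsilon_n<\infty$, they obtain almost sure convergence. For strongly monotone problems they obtain the rate $\mathcal O(1/n)$ when $\epsilon_n=\mathcal O(n^{-2})$.

The rule (1.2) is meant to protect convergence, but it makes the weight of each sample depend on that sample. We therefore ask: *what error does the safeguard itself create, and which sequences $(\epsilon_n)$ are safe?*

We answer this for arbitrary sequences $(\epsilon_n)$, in the ranges of $\theta$ given in Section 3. For monotone problems with summable variances, $(\epsilon_n)$ is safe exactly when its terms below some positive level are summable. For strongly monotone problems with bounded variance and step sizes $\lambda_n$, it is safe exactly when $\min\{\epsilon_n/\lambda_n,\lambda_n/\epsilon_n\}$ tends to zero in a suitable average. With $\lambda_n=a/(n+1)$, $a$ large enough, and $\epsilon_n=\kappa(n+1)^{-\gamma}$, the mean-square rates are as follows.

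| | $\gamma\le\frac12$ | $\frac12<\gamma<1$ | $\gamma=1$ | $1<\gamma<\frac32$ | $\gamma\ge\frac32$ |
|---|---|---|---|---|---|
| Bound in [9] | none | none | none | $n^{-(\gamma-1)}$ | $n^{-\min\{1,\gamma-1\}}$ |
| Sharp worst-case rate | $n^{-1}$ | $n^{-2(1-\gamma)}$ | no decay | $n^{-2(\gamma-1)}$ | $n^{-1}$ |

Thus tightening the safeguard first slows convergence, then destroys it, and finally restores it.

The closest known phenomenon is the bias of gradient clipping [5, 8, 11]. Koloskova, Hendrikx and Stich [8] showed that clipping stochastic gradients at level $c$ leaves a bias of order $\min\{\sigma,\sigma^2/c\}$, and our lower bounds borrow their skewed two-point noise. In (1.2) the oracle is not clipped. The clipping acts inside a feedback loop, and the total weight of a sample depends on all later iterates. We express this weight by the series of Attouch and Cabot [2] and approximate it by a quantity that is known before the sample is drawn.

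Section 2 collects auxiliary facts. Section 3 proves convergence and rates. Section 4 shows that the conditions are necessary and the rates are sharp.

## 2 Preliminaries

We write $\langle\cdot\mid\cdot\rangle$ for the inner product and $\|X\|_{L^2}=(\mathsf E\|X\|^2)^{1/2}$. An operator is *$\mu$-strongly monotone* if $\langle x-y\mid u-v\rangle\ge\mu\|x-y\|^2$ for all $(x,u),(y,v)$ in its graph.

The resolvent $J_{\lambda A}=(\mathrm{Id}+\lambda A)^{-1}$ is nonexpansive on $\mathcal H$. The operator $A+B$ is maximal monotone, so its graph is sequentially weak-strong closed [3, Corollary 25.5 and Proposition 20.38]. We also use the fact that a square integrable martingale converges a.s. if the conditional variances of its increments are a.s. summable.

**Lemma 2.1** ([6, proof of Proposition 2.3]). *Let $Z\subset\mathcal H$ be nonempty and closed, and let $(x_n)$ be a random sequence. Suppose that $\|x_n-p\|$ converges a.s. for each $p\in Z$, and that a.s. all weak sequential cluster points of $(x_n)$ lie in $Z$. Then $(x_n)$ converges weakly a.s. to a $Z$-valued random variable.*

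**Definition 2.2.** A positive sequence $(a_n)$ is *regular* if $a_{n+1}/a_n\to1$. In that case, for each $q\in\,]0,1[$ there is $C$ such that
$$a_k\le Cq^{-|k-n|}a_n\qquad(k,n\in\mathbb N).\tag{2.1}$$
A sequence $(\lambda_n)$ is *admissible* if it is regular, nonincreasing and in $\ell_2\setminus\ell_1$. We then put $\tau_n=\sum_{k<n}\lambda_k$ and call $I_n=\{k\ge n:\tau_k<\tau_n+1\}$ a *window*. For a nonnegative sequence $u=(u_n)$, set
$$[u]=\limsup_{n\to\infty}\sum_{k\in I_n}\lambda_ku_k.$$
Note that $1\le\sum_{k\in I_n}\lambda_k\le1+\lambda_n$.

**Lemma 2.3.** *Let $(\lambda_n)$ be admissible, $\nu>0$ and $q\in\,]0,1[$. There is $C$ such that the following hold for every nonnegative sequence $u$.*

1. *$\limsup_n\sum_{k<n}\lambda_ku_ke^{-\nu(\tau_n-\tau_k)}\le C[u]$.*
2. *The sequence $\tilde u_n=\sum_{k\ge0}q^{|k-n|/2}u_k$ satisfies $[\tilde u]\le C[u]$.*
3. *Suppose that $V_n\ge0$, that $\sum d_n$ converges, and that $V_{n+1}\le(1-2\nu\lambda_n)V_n+\lambda_nu_n\sqrt{V_n}+d_n$ for large $n$. Then $\limsup\sqrt{V_n}\le C[u]$.*
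4. *If $u$ is adapted to a filtration $(\mathcal G_n)$, is bounded in $L^2$, and satisfies $\mathsf E[u_n|\mathcal G_{n-1}]\le h$, then $[u]\le h$ a.s.*

*Proof.* In (1)–(3) we may assume $[u]<\infty$, so that the window sums are bounded.

(1) For each $j\in\mathbb N$, the indices $k$ with $j<\tau_n-\tau_k\le j+1$ lie in one window, whose first index tends to infinity with $n$. The reverse Fatou lemma gives the bound $[u]\sum_je^{-\nu j}$.

(2) By (2.1), $\lambda_n\tilde u_n\le C\sum_{j\ge-n}q^{|j|/4}\lambda_{n+j}u_{n+j}$. The set $(I_n+j)\cap\mathbb N$ is covered by $I_n$ and at most $|j|$ other windows, all starting at indices at least $n-|j|$. Hence $[\tilde u]\le C[u]\sum_{j\in\mathbb Z}(1+|j|)q^{|j|/4}$.

(3) Fix $h>0$ and put $Y_n=V_n+h^2+\sum_{k\ge n}d_k$. For large $n$ we have $V_n+h^2/4\le Y_n\le V_n+2h^2$, and so
$$\sqrt{Y_{n+1}}\le\sqrt{Y_n}+\frac{Y_{n+1}-Y_n}{2\sqrt{Y_n}}\le(1-\nu\lambda_n)\sqrt{Y_n}+\lambda_n(u_n/2+4\nu h).$$
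Iterate, apply (1), and let $h\downarrow0$.

(4) The series $\sum\lambda_n(u_n-\mathsf E[u_n|\mathcal G_{n-1}])$ converges a.s., so its sums over windows tend to zero. ∎

## 3 Main results

**Assumption 3.1.** The operator $A$ is maximal monotone, $B$ is monotone and $L$-Lipschitz, and $\operatorname{zer}(A+B)\ne\varnothing$.

We study Algorithm 3.2 of [9] without its summability requirement.

**Algorithm 3.2.** Fix $x_{-1},x_0\in\mathcal H$, $\theta\in\,]0,1]$, and deterministic sequences $\lambda_n>0$ and $\epsilon_n\ge0$. For $n\ge0$, put $v_n=x_n-x_{n-1}$, define $\alpha_n$ by (1.2), with $\alpha_n=\theta$ if $v_n=0$, and compute
$$w_n=x_n+\alpha_nv_n,\qquad y_n=J_{\lambda_nA}(w_n-\lambda_nr_n),\qquad x_{n+1}=y_n-\lambda_n(s_n-r_n).$$
Here
$$r_n=Bw_n+\eta_n,\qquad s_n=By_n+\xi_n.$$
The errors are square integrable. For a filtration $(\mathcal F_n)_{n\ge-1}$, the error $\eta_n$ is $\mathcal F_n$-measurable, $\xi_n$ is $\mathcal F_{n+1}$-measurable, and $\mathsf E[\xi_n|\mathcal F_n]=0$.

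We say that the noise has *level* $(\sigma_n)$ if $\mathsf E[\|\xi_n\|^2|\mathcal F_n]\le\sigma_n^2$ and $\mathsf E[\|\eta_n\|^2|\mathcal F_{n-1}]\le\sigma_n^2$ a.s. In this section one of the following conditions is assumed.

- **(C1)** $\theta<1$, $\ \ell:=\limsup\lambda_nL<1$, and $\dfrac{\theta(1+\theta)}{(1-\theta)^2}<\dfrac{1-\ell}{1+\ell}$.
- **(C2)** $\theta<1$, $\ \lambda_n\to0$, and $\operatorname{dist}(0,Ax)\le C_A(1+\|x\|)$ on $\operatorname{dom}A$ for some $C_A$.
- **(C3)** $\lambda_n\to0$ and $\sup_n\epsilon_n/\lambda_n<\infty$.

**Remark 3.3.**

1. As in [9], the estimator $r_n$ may be biased.
2. Condition (C1) is the range obtained for deterministic nondecreasing inertia in [4, (21)], without relaxation. If $\lambda_n\to0$, it reads $\theta<1/3$.
3. The growth bound in (C2) holds for normal cones of closed convex sets, subdifferentials of Lipschitz convex functions and Lipschitz monotone maps. It passes to sums and Cartesian products.

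We now fix the notation for the proofs. Let $p\in\operatorname{zer}(A+B)$ and $X_n=\|x_n-p\|$. Choose a deterministic set $S\subset\{n:\epsilon_n>0\}$. We treat the inertial step as momentum on $S$ and as an error outside $S$:
$$\beta_n=\alpha_n1_S(n),\qquad e_n=(\alpha_n-\beta_n)v_n,\qquad\|e_n\|\le\epsilon_n':=\epsilon_n1_{\mathbb N\setminus S}(n).$$
Under (C1) or (C2), put $T=1/(1-\theta)$. Under (C3), take $S=\varnothing$ and $T=1$. Following [2], define
$$t_n=1+\beta_n+\beta_n\beta_{n+1}+\cdots=1+\beta_nt_{n+1}\in[1,T].$$
Put also
$$z_n=x_n+(t_n-1)v_n,\qquad g_n=\frac{w_n-y_n}{\lambda_n}-r_n+By_n\in(A+B)y_n.$$
Since $x_{n+1}=w_n-\lambda_n(g_n+\xi_n)$, we have
$$z_{n+1}-z_n=t_{n+1}f_n,\qquad f_n:=v_{n+1}-\beta_nv_n=e_n-\lambda_n(g_n+\xi_n).\tag{3.1}$$
The weight $t_{n+1}$ depends on $\xi_n$, so $t_{n+1}\xi_n$ need not be centered.

Finally, let $N_n=\|\xi_n\|+\|\eta_n\|$ under (C1) or (C3), and let $N_n=1+X_n+\|\xi_n\|+\|\eta_n\|$ under (C2). Put $\Theta_n=\epsilon_n'+\lambda_nN_n$. In the next three lemmas, the constants $C,c>0$, $q$ and $n_0$ are deterministic and do not depend on $S$ or $(\epsilon_n)$.

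**Lemma 3.4.** *Assume (C2). Put $q=\sqrt\theta$ and $U_n=\|v_n\|+\frac2\theta\|x_n-y_{n-1}\|$. Then, for $n\ge n_0$ and $k\ge1$,*
$$\max\{U_{n+1},\|x_n-y_n\|\}\le qU_n+C\lambda_nN_n,\qquad U_k\le C\sum_{i<k}q^{k-i}\lambda_iN_i.$$

*Proof.* Let $n\ge1$, and let $u$ be the element of least norm in $Ay_{n-1}$. Then $y_{n-1}=J_{\lambda_nA}(y_{n-1}+\lambda_nu)$ and $\|u\|+\|r_n\|\le C(U_n+N_n)$. Nonexpansiveness gives
$$\|y_n-y_{n-1}\|\le\theta\|v_n\|+\|x_n-y_{n-1}\|+C\lambda_n(U_n+N_n).$$
Hence $\|x_n-y_n\|\le\theta U_n+C\lambda_n(U_n+N_n)$. Moreover,
$$\|x_{n+1}-y_n\|\le\lambda_n(L\|y_n-w_n\|+N_n)\le C\lambda_n(U_n+N_n).$$
Since $U_{n+1}\le\|x_n-y_n\|+(1+2/\theta)\|x_{n+1}-y_n\|$, we obtain
$$\max\{U_{n+1},\|x_n-y_n\|\}\le(\theta+C\lambda_n)U_n+C\lambda_nN_n.$$
Both claims follow, because $\lambda_n\to0$ and $U_1\le CN_0$. ∎

The next lemma is the key estimate.

**Lemma 3.5.** *There are $q\in\,]0,1[$ and $\mathcal F_n$-measurable variables $\hat t_n\in[1,T]$ such that, for $n\ge n_0$,*
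$$\delta_n:=|t_{n+1}-\hat t_n|\le C\Big(\sum_{k\in S,\ k>n}\frac{q^{k-n}}{\epsilon_k}\Big)\Big(\sum_{i\ge0}q^{|i-n|}\lambda_iN_i\Big).\tag{3.2}$$

*Proof.* Under (C3), take $\hat t_n=1$. Otherwise, fix $n$. We choose $\mathcal F_n$-measurable vectors $\hat v_k$ for $k>n$, define $\hat\beta_k$ from $\hat v_k$ as $\beta_k$ is defined from $v_k$, and put
$$\hat t_n=1+\hat\beta_{n+1}+\hat\beta_{n+1}\hat\beta_{n+2}+\cdots.$$
For $k\in S$, the function $u\mapsto\min\{\theta,\epsilon_k/u\}$ is $(1/\epsilon_k)$-Lipschitz on $[0,\infty[$. Subtracting the recursions for the two series gives
$$\delta_n\le T\sum_{k>n}\theta^{k-n-1}|\beta_k-\hat\beta_k|\le C\sum_{k\in S,\ k>n}\theta^{k-n}\frac{\|v_k-\hat v_k\|}{\epsilon_k}.\tag{3.3}$$

Under (C2), take $\hat v_k=0$. Then (3.2) follows from Lemma 3.4, since $\theta^{k-n}q^{k-i}\le q^{k-n}q^{|i-n|}$ for $i,n<k$.

Under (C1), choose $\ell'\in\,]\ell,1[$ for which the inequality in (C1) still holds, and let $\lambda_kL\le\ell'$ for $k\ge n_0$. Start from
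$$\hat x_n=x_n,\qquad\hat x_{n+1}=y_n-\lambda_n(By_n-r_n),$$
and continue Algorithm 3.2 without noise. This trajectory is $\mathcal F_n$-measurable. Put $\hat v_k=\hat x_k-\hat x_{k-1}$ and $\Delta_k=\|x_k-\hat x_k\|$.

The vector $\alpha_kv_k$ is the projection of $\theta v_k$ onto the ball of radius $\epsilon_k$. Hence $\|w_k-\hat w_k\|\le(1+\theta)\Delta_k+\theta\Delta_{k-1}$. By monotonicity, $\mathrm{Id}-\lambda_kB$ is $\sqrt{1+\ell'^2}$-Lipschitz. Therefore
$$\Phi_k=(\mathrm{Id}-\lambda_kB)J_{\lambda_kA}(\mathrm{Id}-\lambda_kB)+\lambda_kB$$
is $(1+\ell'+\ell'^2)$-Lipschitz, and $\|x_{k+1}-\Phi_kw_k\|\le3\lambda_kN_k$.

Put $\Gamma=(1+2\theta)(1+\ell'+\ell'^2)$. We have $\Delta_n=0$, $\Delta_{n+1}\le\lambda_nN_n$ and $\hat x_{k+1}=\Phi_k\hat w_k$ for $k>n$. Induction gives
$$\max\{\Delta_k,\Delta_{k-1}\}\le3\sum_{i=n}^{k-1}\Gamma^{k-1-i}\lambda_iN_i.$$
Since $\theta(1+2\theta)\le\theta(1+\theta)/(1-\theta)^2$, condition (C1) yields
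$$\theta\Gamma<\frac{1-\ell'}{1+\ell'}(1+\ell'+\ell'^2)=\frac{1-\ell'^3}{1+\ell'}<1.$$
Now $\theta^{k-n}\Gamma^{k-i}=(\theta\Gamma)^{k-n}\Gamma^{-(i-n)}$, so (3.3) gives (3.2) with $q=\max\{\theta\Gamma,1/\Gamma\}$. ∎

**Lemma 3.6.** *Put*
$$m_n=-2\lambda_n\hat t_n\langle\xi_n\mid x_n-p\rangle,\qquad b_n=\epsilon_n'+\lambda_n\|\xi_n\|\delta_n.$$
*There are random variables $W_n\ge c\|v_n\|^2$ such that, for $n\ge n_0$, the quantity $V_n=\|z_n-p\|^2+W_n$ satisfies $X_n^2\le CV_n$ and*
$$V_{n+1}\le V_n-2\lambda_n\langle g_n\mid y_n-p\rangle-c\big(W_n+\|x_n-y_n\|^2\big)+m_n+Cb_nX_n+C\Theta_n^2.\tag{3.4}$$

*Proof.* Put $Q_n=\|z_{n+1}-y_n\|^2-\|z_n-y_n\|^2$. We first construct $W_n$ such that
$$Q_n+W_{n+1}-W_n\le-c\big(W_n+\|x_n-y_n\|^2\big)+C\Theta_n^2.\tag{3.5}$$

*Case (C2).* By Lemma 3.4 and convexity, $U_{n+1}^2$ and $\|x_n-y_n\|^2$ are both at most $qU_n^2+C\Theta_n^2$. Hence
$$Q_n\le\|x_n-y_n+t_{n+1}v_{n+1}\|^2\le(1+T)^2U_n^2+C\Theta_n^2.$$
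Thus (3.5) holds with $W_n=\frac{(1+T)^2+2}{1-q}U_n^2$.

*Case (C1).* Take $\ell'$ as in Lemma 3.5, put $\omega'=(1-\ell')/(1+\ell')$, and choose $\omega$ with $\theta(1+\theta)T<\omega<\omega'/T$. Write
$$t=t_{n+1},\qquad h=w_n-y_n,\qquad h'=h-\lambda_n(Bw_n-By_n).$$
Then $\|h-h'\|\le\ell'\|h\|$, and $\|f_n+h'\|\le\Theta_n$ by (3.1). It follows that $\|h\|\le C(\|f_n\|+\Theta_n)$ and
$$2\langle h'\mid h\rangle\ge\|h'\|^2+(1-\ell'^2)\|h\|^2\ge(1+\omega')\|h'\|^2.$$
By Young's inequality,
$$2\langle f_n\mid h-e_n\rangle+\|f_n\|^2\le-\omega'\|f_n\|^2+C\Theta_n(\|f_n\|+\Theta_n)\le-\omega T\|f_n\|^2+C\Theta_n^2.$$
Convexity gives $\|v_{n+1}\|^2\le\beta_n\|v_n\|^2+T\|f_n\|^2$. Since $z_n-y_n=h-e_n+\beta_n(t-1)v_n$, we obtain
$$\begin{aligned}Q_n&=t\big(2\langle f_n\mid h-e_n\rangle+\|f_n\|^2\big)+t(t-1)\big(\|v_{n+1}\|^2-\beta_n^2\|v_n\|^2\big)\\&\le t(t-1-\omega)\|v_{n+1}\|^2+a_n\|v_n\|^2+C\Theta_n^2,\end{aligned}$$
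where $a_n=\beta_nt_{n+1}\big(\omega-\beta_n(t_{n+1}-1)\big)\in[0,C]$. The relation $t_n=1+\beta_nt_{n+1}$ gives
$$t_n(t_n-1-\omega)+a_n=\beta_n(1+\beta_n)t_{n+1}-\omega\le-2c_0,$$
with $2c_0=\omega-\theta(1+\theta)T>0$. So $W_n=(a_n+c_0)\|v_n\|^2$ satisfies
$$Q_n+W_{n+1}-W_n\le-c_0\big(\|v_n\|^2+\|v_{n+1}\|^2\big)+C\Theta_n^2.$$
This implies (3.5), because $\|x_n-y_n\|\le\|v_n\|+\|h\|\le C(\|v_n\|+\|v_{n+1}\|+\Theta_n)$.

*Case (C3).* The same computation applies with $\beta_n=0$, $t_n=T=1$, any $\ell'\in\,]0,1[$, any $\omega\in\,]0,\omega'[$, and $2c_0=\omega$.

In all cases, (3.1) gives
$$\begin{aligned}\|z_{n+1}-p\|^2-\|z_n-p\|^2={}&Q_n-2t_{n+1}\lambda_n\langle g_n\mid y_n-p\rangle+2t_{n+1}\langle e_n-\lambda_n\xi_n\mid x_n-p\rangle\\&+2t_{n+1}\langle e_n-\lambda_n\xi_n\mid y_n-x_n\rangle.\end{aligned}$$
In the second term, $t_{n+1}\ge1$ and $\langle g_n\mid y_n-p\rangle\ge0$. The third term is at most $m_n+Cb_nX_n$. The fourth is at most $2T\Theta_n\|x_n-y_n\|$, which (3.5) absorbs by Young's inequality. This proves (3.4). Finally, $X_n\le\|z_n-p\|+T\|v_n\|\le C\sqrt{V_n}$. ∎

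The sequence $(V_n)$ need not be adapted. We will only use (3.4) pathwise or after taking full expectations.

**Theorem 3.7.** *Assume (C1) and $\inf\lambda_n>0$. Then $(x_n)$ converges weakly a.s. to a $\operatorname{zer}(A+B)$-valued random variable in each of the following cases.*

1. *We have $\sum\big(\mathsf E[\|\xi_n\|^2|\mathcal F_n]+\|\eta_n\|^2\big)<\infty$ a.s., and*
$$\sum_{n:\ \epsilon_n<h}\epsilon_n<\infty\quad\text{for some }h>0.\tag{3.6}$$
2. *The noise has a regular level $(\sigma_n)\in\ell_2$, and*
$$\sum_n\min\{\epsilon_n,\sigma_n^2/\epsilon_n\}<\infty.\tag{3.7}$$

*Proof.* In both cases $(N_n)\in\ell_2$ a.s., since a nonnegative series converges a.s. when the series of its conditional expectations does.

In case (1), take $S=\{n:\epsilon_n\ge h\}$. By (3.2) and Young's convolution inequality, $(\delta_n)\in\ell_2$ a.s. In case (2), take $S=\{n:\epsilon_n>\sigma_n\}$. By (3.2) and (2.1),
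$$\sum_{n\ge n_0}\mathsf E[\|\xi_n\|\delta_n]\le C\sum_n\sigma_n^2\sum_{k\in S,\ k>n}\frac{q^{k-n}}{\epsilon_k}\le C\sum_{k\in S}\frac{\sigma_k^2}{\epsilon_k}<\infty.$$
In both cases $\sum\epsilon_n'<\infty$. Hence $\sum(b_n+\Theta_n^2)<\infty$ a.s.

Put $X_n^*=1+\max_{k\le n}X_k$. The martingale differences $m_n/X_n^*$ have summable conditional variances, so their series converges a.s. Since $X_n^*$ is nondecreasing, summation by parts gives $|\sum_{k=n_0}^nm_k|\le DX_n^*$ for an a.s. finite $D$. Summing (3.4), we get
$$X_{n+1}^2\le CV_{n+1}\le D'X_n^*$$
for an a.s. finite $D'$. Thus $(X_n^*)$ is bounded a.s., and $\sum m_n$ converges by Abel's test.

Now (3.4) shows that a.s. $V_n$ converges and $\sum(W_n+\|x_n-y_n\|^2)<\infty$. Consequently $v_n\to0$, $x_n-y_n\to0$, and $X_n$ converges. Also,
$$\|g_n\|\le(\lambda_n^{-1}+L)\|w_n-y_n\|+\|\eta_n\|\to0.$$
By closedness of the graph, every weak sequential cluster point of $(x_n)$ solves (1.1). As $p$ was an arbitrary solution, Lemma 2.1 applies. ∎

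We turn to noise that does not vanish. Put
$$\rho_n=\min\{\epsilon_n/\lambda_n,\ \lambda_n/\epsilon_n\}\in[0,1].$$

**Theorem 3.8.** *Let $A+B$ be $\mu$-strongly monotone with $\mu>0$, let $(\lambda_n)$ be admissible, and let the noise have constant level $\sigma$. Assume one of (C1)–(C3).*

1. *For each $\nu\in\,]0,\mu[$ there is $C$ such that, for all $n\ge1$,*
$$\|x_n-p\|_{L^2}\le C\Big(\sum_{k<n}\lambda_k^2e^{-2\nu(\tau_n-\tau_k)}\Big)^{1/2}+C\sum_{k<n}\lambda_k\rho_ke^{-\nu(\tau_n-\tau_k)}.\tag{3.8}$$
*Under (C1) or (C2), $C$ is independent of $(\epsilon_n)$. Under (C3), it depends on $(\epsilon_n)$ only through a bound for $\sup\epsilon_n/\lambda_n$.*
2. *If $[\rho]=0$, then $x_n\to p$ strongly a.s. and in $L^2$.*

*Proof.* Under (C1) or (C2), take $S=\{n:\epsilon_n>\lambda_n\}$. In all three cases $\epsilon_n'\le C\lambda_n\rho_n$. Since $1/\epsilon_k=\rho_k/\lambda_k$ on $S$, (3.2) and (2.1) give, in the notation of Lemma 2.3(2),
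$$\delta_n\le\min\{T,\ C\tilde\rho_n\tilde N_n\}.\tag{3.9}$$

Fix $\nu'\in\,]\nu,\mu[$. By strong monotonicity and Young's inequality,
$$\langle g_n\mid y_n-p\rangle\ge\mu\|y_n-p\|^2\ge\nu'\|z_n-p\|^2-C\big(W_n+\|x_n-y_n\|^2\big).$$
Moreover, $\Theta_n^2\le C\lambda_n^2(\zeta_n^2+V_n)$, where $\zeta_n=1+\|\xi_n\|+\|\eta_n\|$. Since $\lambda_n\to0$, (3.4) gives a deterministic $n_1$ such that, for $n\ge n_1$, we have $2\nu\lambda_n\le1$ and
$$V_{n+1}\le(1-2\nu\lambda_n)V_n+C\lambda_n(\rho_n+\|\xi_n\|\delta_n)X_n+m_n+C\lambda_n^2\zeta_n^2.\tag{3.10}$$

(1) Put $E_n=\mathsf EV_n$. Since $\alpha_n\le1$ and $B$ and the resolvents are Lipschitz, the iterates up to time $n_1$ are bounded in $L^2$ uniformly in $(\epsilon_n)$. So $E_{n_1}\le C$. We have $\mathsf Em_n=0$ and $\mathsf E[\|\xi_n\|^2X_n^2]\le\sigma^2\mathsf EX_n^2$. The Cauchy–Schwarz inequality therefore gives
$$E_{n+1}\le(1-2\nu\lambda_n)E_n+C\lambda_n(\rho_n+\|\delta_n\|_{L^2})\sqrt{E_n}+C\lambda_n^2.\tag{3.11}$$
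Using only $\delta_n\le T$, we get $E_{n+1}\le(1-\nu\lambda_n)E_n+C\lambda_n$, so $E_n\le C$. Hence $\|N_n\|_{L^2}\le C$, and (3.9) yields $\rho_n+\|\delta_n\|_{L^2}\le C\tilde\rho_n$.

Fix $K>n_1$. The iterate $x_K$ does not depend on the safeguards or errors with index $k\ge K$, so we may set them to zero. Then $\rho_k=0$ for $k\ge K$. The sequence $(\lambda_ne^{\nu\tau_n})$ is regular, so (2.1) gives
$$\sum_{n<K}\lambda_ne^{\nu\tau_n}\tilde\rho_n\le C\sum_{k<K}\lambda_ke^{\nu\tau_k}\rho_k.$$
Multiply (3.11) by $e^{2\nu\tau_{n+1}}$ and sum. For $Y=\max_{n_1\le n\le K}e^{\nu\tau_n}\sqrt{E_n}$, this gives
$$Y^2\le C\sum_{k<K}\lambda_k^2e^{2\nu\tau_k}+CY\sum_{k<K}\lambda_k\rho_ke^{\nu\tau_k},$$
where the initial value is absorbed by the term $k=0$ of the first sum. Solving for $Y$ proves (3.8) at $n=K$. Enlarging $C$ covers $n\le n_1$.

(2) Convergence in $L^2$ follows from (3.8) and Lemma 2.3(1). Since $\mathsf Em_n^2\le C\lambda_n^2$, the series $\sum(m_n+C\lambda_n^2\zeta_n^2)$ converges a.s. By (3.10) and Lemma 2.3(3),
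$$\limsup X_n\le C\big([\rho]+[\,\|\xi\|\delta\,]\big)\quad\text{a.s.}\tag{3.12}$$
Lemma 2.3(4) gives $[\,\|\xi\|\,]\le\sigma$ and $[\,\|\eta\|\,]\le\sigma$ a.s. As $\delta_n\le T$, (3.12) shows that $(X_n)$ is bounded. Thus $[N]<\infty$ a.s.

By (3.9), $\delta_n\le C(\tilde\rho_n\tilde N_n)^{1/2}$. The Cauchy–Schwarz inequality on each window and Lemma 2.3(2) give $[\delta]\le C([\rho][N])^{1/2}=0$. For each integer $R\ge1$, another use of Lemma 2.3(4) gives
$$[\,\|\xi\|\delta\,]\le R[\delta]+T\big[\,\|\xi\|1_{\{\|\xi\|>R\}}\big]\le T\sigma^2/R\quad\text{a.s.}$$
Letting $R\to\infty$ in (3.12) completes the proof. ∎

**Corollary 3.9.** *In Theorem 3.8, let $\lambda_n=a(n+1)^{-\alpha}$ and $\epsilon_n=\kappa(n+1)^{-\gamma}$, with $a,\kappa>0$, $\alpha\in\,]\frac12,1]$ and $\gamma\in\mathbb R$. If $\alpha=1$, assume $a\mu>\frac12$. Then*
$$\mathsf E\|x_n-p\|^2=\mathcal O(n^{-d}),\qquad d=\min\{\alpha,\ 2|\gamma-\alpha|\}.$$

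*Proof.* For $b\ge0$ and $\nu>0$ we have
$$\sum_{k<n}\lambda_k(k+1)^{-b}e^{-\nu(\tau_n-\tau_k)}=\mathcal O(n^{-b}),$$
provided that $\alpha<1$, or that $\alpha=1$ and $b<\nu a$. For $\alpha<1$, split the sum at $n/2$. For $\alpha=1$, use $e^{-\nu(\tau_n-\tau_k)}\le C((k+1)/n)^{\nu a}$.

Choose $\nu<\mu$, with $\nu a>\frac12$ if $\alpha=1$. Since $\rho_k\le C(k+1)^{-d/2}$, the two sums in (3.8) are $\mathcal O(n^{-\alpha})$ and $\mathcal O(n^{-d/2})$. ∎

**Remark 3.10.**

1. Theorem 3.8 of [9] requires $\gamma>1$ and gives at best the exponent $\min\{\alpha,\gamma-\alpha\}$. Condition (C3) holds throughout that range. Our improvement there needs no extra assumption on $A$ or $\theta$.
2. The proofs allow $\epsilon_n=+\infty$, with $1/\infty=0$. So under (C1) or (C2), the method with no safeguard attains $\mathcal O(n^{-\alpha})$ in the setting of Corollary 3.9. So does the method with no inertia, $\epsilon_n=0$.
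3. Without noise, the proof of Theorem 3.7 works for every $(\epsilon_n)$, with $S=\{n:\epsilon_n>0\}$. Under (C1), the need for (3.6) is thus caused entirely by the noise.

## 4 Necessity and sharpness

All examples in this section have $\mathcal H=\mathbb R$ and $A=0$. Until Theorem 4.4, fix $\theta\in\,]0,1[$ and put $T=1/(1-\theta)$ and $\pi_0=1/(15T^2)$. Let $P_k(u)$ be the projection of $\theta u$ onto $[-\epsilon_k,\epsilon_k]$, so that $\alpha_kv_k=P_k(v_k)$.

For $k\ge1$, take numbers $h_k\ge0$ and $R_k\ge2$ such that
$$\theta h_kR_k\ge2\epsilon_k\quad\text{whenever }h_k>0.\tag{4.1}$$
Let $\chi_k,\omega_k$, $k\ge1$, be mutually independent. The variable $\chi_k$ is Bernoulli with mean $\pi_0$. The variable $\omega_k$ is centered and takes the two values $1/R_k$ and $-R_k$, so its variance is $1$. Put
$$\psi_k=h_k\chi_k\omega_k,\qquad a_k=\min\{\theta h_k/R_k,\ \epsilon_k\}.$$
The factors $\chi_k$ make the impulses sparse enough that their interactions cannot cancel their individual biases.

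**Lemma 4.1.** *For $0\le M<K$, let $u_M=0$, $u_k=P_{k-1}(u_{k-1})+\psi_k$, and $Y_{M,K}=\sum_{k=M+1}^Ku_k$. Then*
$$\mathsf EY_{M,K}\ge\frac{\pi_0}5\sum_{k=M+1}^{K-1}a_k,\qquad\pi_0\sum_{k=M+1}^Kh_k^2\le\operatorname{Var}Y_{M,K}\le\pi_0T^2\sum_{k=M+1}^Kh_k^2.$$

*Proof.* For any odd function $\varphi$,
$$\mathsf E\varphi(h_k\omega_k)=\frac{R_k\varphi(h_k/R_k)-\varphi(h_kR_k)/R_k}{R_k+1/R_k}.\tag{4.2}$$
This is nonnegative if $\varphi$ is concave on $[0,\infty[$. If $h_k>0$, then $P_k(h_k/R_k)=a_k$, and (4.1) gives $P_k(h_kR_k)=\epsilon_k\le R_k^2a_k/2$. Therefore
$$\mathsf EP_k(h_k\omega_k)\ge\tfrac25a_k,\qquad\mathsf E|P_k(h_k\omega_k)|\le\tfrac32a_k.\tag{4.3}$$
These inequalities are trivial if $h_k=0$.

Define $G_K(u)=u$ and $G_k(u)=u+G_{k+1}(P_k(u))$. Each $G_k$ is odd and $T$-Lipschitz. For $k<K$, the function $G_k-\mathrm{Id}-P_k$ is a sum, possibly empty, of compositions of the maps $P_j$. It is therefore odd and concave on $[0,\infty[$. By (4.2) and (4.3), $\mathsf EG_k(h_k\omega_k)\ge\frac25a_k$ for $k<K$. For $k=K$ this expectation is zero.

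Put $o_k=P_{k-1}(u_{k-1})$. Since $G_k(u_k)=u_k+G_{k+1}(o_{k+1})$ for $k<K$, and $o_{M+1}=0$, we have
$$Y_{M,K}=\sum_{k=M+1}^K\big(G_k(o_k+\psi_k)-G_k(o_k)\big)\ge\sum_{k=M+1}^K\chi_k\big(G_k(h_k\omega_k)-2T|o_k|\big).$$
From $|o_{k+1}|\le\theta|o_k|+|P_k(\psi_k)|$ and (4.3),
$$\sum_{k=M+1}^K\mathsf E|o_k|\le\tfrac32\pi_0T\sum_{k=M+1}^{K-1}a_k.$$
As $\chi_k$ is independent of $(o_k,\omega_k)$, we obtain $\mathsf EY_{M,K}\ge\pi_0(\frac25-3\pi_0T^2)\sum_{k=M+1}^{K-1}a_k$. This is the first claim.

As a function of any single $\psi_k$, $M<k\le K$, the sum $Y_{M,K}$ has difference quotients in $[1,T]$. Hence $\operatorname{Cov}(Y_{M,K},\psi_k)\ge\mathsf E\psi_k^2=\pi_0h_k^2$, and Bessel's inequality gives the lower variance bound. The $k$-th increment of the Doob martingale of $Y_{M,K}$ is conditionally centered and $T$-Lipschitz in $\psi_k$. Its variance is thus at most $T^2\mathsf E\psi_k^2$, which gives the upper bound. ∎

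**Theorem 4.2.** *Let $\inf\lambda_n>0$, $A=B=0$, $x_{-1}=x_0=0$ and $\eta_n=0$.*

1. *If (3.6) fails, there are independent centered errors with $\sum\mathsf E\xi_n^2<\infty$ for which $x_n\to+\infty$ in probability.*
2. *If $(\sigma_n)\in\ell_2$ is regular and (3.7) fails, there are such errors of level $(\sigma_n)$.*

*In both cases $(x_n)$ is a.s. unbounded.*

*Proof.* Take $\xi_n=-\psi_{n+1}/\lambda_n$, so that $x_K=Y_{0,K}$. By Lemma 4.1 and Chebyshev's inequality, it suffices to arrange $\sum h_k^2<\infty$ and $\sum a_k=\infty$. A subsequence then tends to $+\infty$ a.s.

(1) Choose disjoint finite sets $D_j\subset\{k\ge1:\epsilon_k<2^{-j}\}$, $j\ge1$, with $1\le\sum_{k\in D_j}\epsilon_k\le2$. Let $R_k=2$. Let $h_k=\epsilon_k/\theta$ on $\bigcup_jD_j$, and $h_k=0$ elsewhere. Then $\sum h_k^2<\infty$, while $a_k=\epsilon_k/2$ on $\bigcup_jD_j$.

(2) Take $h_k=\lambda_{k-1}\sigma_{k-1}$ with $\lambda_{k-1}$ replaced by $\inf_n\lambda_n$, that is, $h_k=\sigma_{k-1}\inf_n\lambda_n$. Let $R_k=2\max\{1,\epsilon_k/(\theta h_k)\}$. Then $\mathsf E\xi_n^2\le\sigma_n^2$, and regularity gives $a_k\ge c\min\{\epsilon_k,\sigma_k^2/\epsilon_k\}$. ∎

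**Theorem 4.3.** *Let $(\lambda_n)$ be admissible, $A=0$, $B=\mu\,\mathrm{Id}$, $x_{-1}=x_0=0$ and $\eta_n=0$. For every $(\epsilon_n)$ there are independent centered errors with $\mathsf E\xi_n^2\le1$ such that, for $n\ge1$ and $I_n^+=\{n-2,\dots,1+\max I_n\}$,*
$$\max_{k\in I_n^+}\mathsf E|x_k|\ge c\sum_{k\in I_n}\lambda_k\rho_k,\qquad\max_{k\in I_n^+}\mathsf Ex_k^2\ge c\sum_{k\in I_n}\lambda_k^2.\tag{4.4}$$
*Consequently:*

1. *If $[\rho]>0$, then $(x_n)$ does not converge in probability to the solution $0$.*
2. *For the sequences in Corollary 3.9, $\limsup_nn^d\,\mathsf Ex_n^2>0$.*

*Proof.* Take
$$h_k=\lambda_{k-1},\qquad R_k=2\max\{1,\epsilon_k/(\theta\lambda_k)\},\qquad\xi_n=-\chi_{n+1}\omega_{n+1}.$$
Since $(\lambda_n)$ is nonincreasing, (4.1) holds and $a_k\ge\frac12\theta^2\lambda_k\rho_k$. The algorithm reads
$$v_{k+1}=P_k(v_k)+\psi_{k+1}-\mu\lambda_ky_k,\qquad|y_k|\le C(|x_k|+|x_{k-1}|).$$
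With $u_k$ as in Lemma 4.1, we have $|v_{k+1}-u_{k+1}|\le\theta|v_k-u_k|+\mu\lambda_k|y_k|$. Summing gives
$$|x_K-x_M-Y_{M,K}|\le T|v_M|+C\sum_{k=M}^{K-1}\lambda_k(|x_k|+|x_{k-1}|).$$
Choose $M=n-1$ and $K=1+\max I_n$. The sum of the step sizes is then bounded, so
$$\|Y_{M,K}\|_{L^j}\le C\max_{k\in I_n^+}\|x_k\|_{L^j}\qquad(j=1,2).$$
Lemma 4.1 now gives (4.4).

Condition (C2) holds, so $(x_n)$ is bounded in $L^2$ by Theorem 3.8(1). Convergence to $0$ in probability would then imply $\mathsf E|x_n|\to0$. This contradicts (4.4) if $[\rho]>0$, and proves (1).

For (2), note that $I_n\subset[n,Cn]$. The two sums in (4.4) are therefore at least $cn^{-|\gamma-\alpha|}$ and $cn^{-\alpha}$. ∎

If $\epsilon_n=\kappa\lambda_n$, the errors just constructed are bounded and i.i.d. Thus convergence to the solution can fail with such noise for every $\kappa>0$. For small $\kappa$, an ordinary least squares problem has an explicit wrong limit.

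**Theorem 4.4.** *Let $\omega$ equal $\frac12$ with probability $\frac45$ and $-2$ with probability $\frac15$, so that $\frac12\mathsf E(x-\omega)^2$ is minimized at $0$. Run Algorithm 3.2 with $A=0$, $r_n=w_n-\omega_n'$ and $s_n=y_n-\omega_n$, where all $\omega_n,\omega_n'$ are independent copies of $\omega$. Let $\theta\in\,]0,1]$, let $(\lambda_n)$ be admissible, and let $\epsilon_n=\kappa\lambda_n$ with $0<\kappa<\theta/6$. Then, from any starting points,*
$$x_n\to3\kappa/5\quad\text{a.s.}$$

*Proof.* We use an elementary fact. If $u_{n+1}=(1-\lambda_n)u_n+\lambda_nc_n+d_n$ and $\sum d_n$ converges, then $\limsup|u_n|\le\limsup|c_n|$. To see this, iterate the recursion for $u_n+\sum_{k\ge n}d_k$.

Here $|\alpha_nv_n|\le\kappa\lambda_n$ and
$$x_{n+1}=(1-\lambda_n)x_n+\alpha_nv_n+\lambda_n\omega_n+\mathcal O\big(\lambda_n^2(1+|x_n|)\big).$$
So $(x_n)$ is bounded. Since $\sum\lambda_n\omega_n$ converges a.s., the fact gives $\limsup|x_n|\le\kappa$ a.s. Hence
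$$\limsup|v_{n+1}/\lambda_n-\omega_n|\le2\kappa<\tfrac13.$$
For large $n$, therefore, $v_{n+1}$ has the sign of $\omega_n$, and $\theta|v_{n+1}|>\theta\lambda_n/6>\epsilon_{n+1}$. Thus $\alpha_nv_n=\kappa\lambda_n\operatorname{sign}\omega_{n-1}$ eventually.

Since $\mathsf E\operatorname{sign}\omega=\frac35$, the series $\sum\lambda_n(\operatorname{sign}\omega_{n-1}-\frac35)$ converges a.s. Apply the fact to $u_n=x_n-3\kappa/5$ with $c_n=0$. ∎

**Remark 4.5.**

1. For $\theta<1$, under the other hypotheses of Theorems 3.7 and 3.8, each of (3.6), (3.7) and $[\rho]=0$ is necessary and sufficient for convergence on its whole class of problems and errors. With $\alpha=1$ in Corollary 3.9, the rate $\mathcal O(1/n)$ is guaranteed if and only if $|\gamma-1|\ge\frac12$.
2. For $\gamma<\alpha$, the lower bound uses errors whose law changes with $n$. It is sharp for the bounded variance class considered in [9]. Stronger tail assumptions may give faster rates.
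3. When $\epsilon_n/\lambda_n$ is unbounded, Theorem 3.8 does not cover $\theta=1$, nor $\theta\ge1/3$ without the growth bound on $A$. We leave these cases open.

## References

[1] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.*, 9:3–11, 2001.

[2] H. Attouch and A. Cabot. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.*, 184:243–287, 2020.

[3] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[4] R. I. Boţ, M. Sedlmayer, and P. T. Vuong. A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. arXiv:2003.07886, 2020.

[5] X. Chen, Z. S. Wu, and M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. *NeurIPS*, 2020.

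[6] P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.*, 25:1221–1248, 2015.

[7] S. Cui, U. V. Shanbhag, M. Staudigl, and P. T. Vuong. Stochastic relaxed inertial forward-backward-forward splitting for monotone inclusions in Hilbert spaces. arXiv:2107.10335, 2021.

[8] A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*, 2023. arXiv:2305.01588.

[9] V. D. Nguyen and N. T. Vinh. A Tseng type stochastic forward-backward algorithm for monotone inclusions. arXiv:2202.09759, 2022.

[10] L. Rosasco, S. Villa, and B. C. Vũ. A stochastic inertial forward-backward splitting algorithm for multivariate monotone inclusions. arXiv:1507.00848, 2015.

[11] A. Suvorikova, E. Gladin, D. Dvinskikh, A. Agafonov, M. Alkousa, Y. Dorn, V. Matyukhin, and A. Gasnikov. Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. arXiv:2609.32962, 2026.

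[12] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 38:431–446, 2000.

[13] B. C. Vũ. Almost sure convergence of the forward-backward-forward splitting algorithm. arXiv:1505.05118, 2015.
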